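\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[ruled,section]{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sO}{\widetilde{O}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\grp}[1]{\langle #1\rangle}

\begin{document}
\title{The determinant of a black box integer matrix\\ from few liftings and one factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a Monte Carlo algorithm for the determinant of a nonsingular $n\times n$ integer matrix. We assume that the matrix and its transpose have a fast solver, either modulo a prime or numerical, so that linear systems can be solved exactly by lifting. The entries, and the prime or the condition number, are here polynomially bounded. The determinant then costs as much as polylogarithmically many such solvings, {\em whatever the number of invariant factors}, plus the factorization of one integer of $\sO(\sqrt n)$ bits. In particular, the spanning trees of a graph with $n$ vertices and $m$ edges can be counted exactly with $\sO(mn)$ bit operations and one such factorization, hence in time $\sO(mn)$ on a quantum computer. We also give an introspective variant that needs no factorization. It is as fast unless many large primes occur in the Smith form with many different exponents, and it never loses more than a factor $\sO(n^{1/6})$. For $m=\sO(n)$ it counts spanning trees in $\sO(n^{13/6})$ bit operations with cubic matrix multiplication, and in $O(n^{2.067})$ with the recently announced exponent $9/4$.
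\end{abstract}

\section{Introduction}
The determinant of an $n\times n$ matrix $A$ with small integer entries has $\sO(n)$ bits. When $A$ has $\sO(n)$ nonzero entries, Wiedemann's method \cite{Wie} finds it modulo a small prime in time $\sO(n^2)$. Chinese remaindering thus takes $\sO(n^3)$ bit operations.

System solving can deliver many more bits for the same price. Let $\sigma_1,\dots,\sigma_n$ be the invariant factors of $A$, {\em the largest first}, so that $\sigma_{j+1}\mid\sigma_j$ and $|\det A|=\sigma_1\cdots\sigma_n$. The denominator of the solution of a random system is close to $\sigma_1$ \cite{Pan,ABM}. This solution is obtained by $p$-adic lifting \cite{Dix} or by its numerical counterpart \cite{Wan}. If one lifting step costs $\tau$, a system solving costs $\sO(n\tau)$. This is only $\sO(n^2)$ for the Laplacian of a sparse graph.

The difficulty lies in the other invariant factors. Eberly, Giesbrecht and Villard \cite{EGV} reach them by low rank perturbations and need $\sO(\sqrt n)$ solvings in the worst case. Dumas and Urba\'nska \cite{DU} get the product of the $k$ largest from about $k$ solvings, which they call the extended bonus. They prove that $k=O(\sqrt{\log n})$ is expected to suffice for a random dense matrix. They also observe that this fails for sparse matrices, where a linear number of invariant factors can be nontrivial even for random entries. Their bound for the sparse case therefore keeps the number of invariant factors as a multiplier \cite[\S5.2]{DU}.

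For dense matrices, Storjohann \cite{Sto05} brought both the determinant and system solving down to $\sO(n^\omega)$, where $\omega$ is an exponent of matrix multiplication. His algorithm gains nothing from a fast solver. To our knowledge it still gives the best published bound for sparse determinants, even for the exact number of spanning trees of a general sparse graph. The black box method of \cite{EGGSV} takes $\sO(n^{3-1/\omega})$. Recent progress below $n^\omega$ concerns approximate solutions of sparse systems \cite{Kel} and Smith forms modulo $p^2$ \cite{Gie}.

In this paper we remove the dependence on the number of invariant factors. Suppose that $A$ has a lifting of cost $\tau\ge n$ (Definition \ref{def:lift}), and that $A$ is symmetric positive definite. A general matrix is replaced by $A^TA$, which requires a lifting for $A^T$ too. Put
\begin{equation}\label{eq:w}
w=\min\left(n,\left\lceil\tau^{1/(\omega-1)}\right\rceil\right)\ \ge\ \sqrt n .
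\end{equation}
We prove that the determinant can be computed by a Monte Carlo algorithm in
\[
\sO(n\tau)\text{ bit operations, plus the factorization of }\sigma_w .
\]
The integer $\sigma_w$ has only $\sO(n/w)$ bits. We do not know how to avoid factoring it at no cost in the worst case. Without any factorization we obtain
\[
\sO\big(\rho(A)\,n\tau\big)\text{ bit operations, where }\rho(A)=\sO\big((n/w)^{1/3}\big).
\]
The parameter $\rho(A)$ is discovered at run time. It equals $1$ when $\sigma_w$ has no prime factor above $n$. Thus the many invariant factors due to small primes, which are the obstacle in \cite{DU}, cost only logarithmic factors.

The main idea is to perturb $A$ by a {\em large multiple} of a random matrix of low rank. A perturbation of rank $k$ with a multiplier $N$ of $n/k$ bits leaves the cost of a solving unchanged. For suitable $N$ it preserves the part of the Smith form that is visible modulo $N$, and gathers all the rest into logarithmically many invariant factors. Comparing two such perturbations gives the product of a whole range of invariant factors modulo an integer of our choice, of about $n/k$ bits. The product itself may be much longer, but its distinct prime factors take only $\sO(n/k)$ bits. The residue is enough to recover their exponents.

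Section \ref{sec:base} recalls the basic procedures, and section \ref{sec:number} determines the effect of our perturbations on the Smith form. In section \ref{sec:prod} we compute products of invariant factors. Section \ref{sec:algo} contains the algorithm, the main result (Theorem \ref{thm:main}) and its consequences for sparse matrices.

\section{Base Algorithms and Procedures}\label{sec:base}
Norms are Euclidean, logarithms are in base $2$, and $v_q$ is the $q$-adic valuation. We use fast integer arithmetic \cite{GG}. We fix $\omega\in(2,3]$ such that integer matrices of order $n$ with $\beta$-bit entries can be multiplied in $n^\omega\beta\log^{O(1)}(n\beta)$ bit operations.

Let $b\ge10$ be an integer with $n\le 2^b$ and $\|A\|\le2^b$. Put $H=nb$, so that $|\det A|\le 2^H$. {\em The notation $\sO$ hides factors polynomial in $b$.} In our applications $b=O(\log n)$.

We fix a large integer constant $\gamma$ and put $c=\gamma b$. An event holds {\em with high probability} (w.h.p.) if it fails with probability at most $2^{-\gamma'b}$, where $\gamma'$ can be made arbitrarily large by increasing $\gamma$. All procedures below are correct and meet their time bounds w.h.p. They are called $2^{O(b)}$ times, so a union bound covers all the calls. We assume $w>c+1$, since otherwise $n=\sO(1)$ and there is nothing to prove.

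\subsection{Lifting}
\begin{definition}\label{def:lift}
A nonsingular $A\in\Z^{n\times n}$ has a {\em lifting of cost} $\tau\ge n$ if, for every vector $r$ of $O(b)$-bit integers, one can compute in $\sO(\tau)$ bit operations both $Ar$ and
\begin{itemize}
\item[(P)] $A^{-1}r\bmod p$, for a fixed prime $p\le 2^b$ not dividing $\det A$; or
\item[(R)] a dyadic vector $x$ with $\|r-Ax\|\le\|r\|/2$. In this case we also require $\|A^{-1}\|\le2^b$.
\end{itemize}
\end{definition}

Until Corollary \ref{cor:general}, $A$ is symmetric positive definite and has a lifting of cost $\tau$. In case (R), $p$ denotes the least prime not dividing $\det A$. It is $\sO(n)$, and it is found from $\sigma_1$, whose computation in Lemma \ref{lem:top} does not use $p$.

We call a matrix
\[
B=A+\sum_{j=1}^K\theta_ju_ju_j^T,\qquad 0\le K\le 2n,
\]
{\em admissible} if the following conditions hold.
\begin{itemize}
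\item The vectors $u_j\in\{0,1\}^n$ have $\sO(n)$ ones altogether.
\item The $\theta_j$ are positive rationals with $\sO(n)$ bits altogether.
\item In case (P), $\theta_j\in p\Z$. In case (R), $\theta_j\in\Z[1/p]$ and $\theta_j\le2^{-5b}$.
\end{itemize}
Such a matrix is positive definite. To meet the last condition we scale by a power of $p$. For a positive integer $N$, let $\varepsilon_N=p$ in case (P). In case (R), let $\varepsilon_N$ be the largest power of $1/p$ with $\varepsilon_NN\le2^{-5b}$.

For a rational matrix $R$, let $\grp R$ be the finite group generated by its columns modulo $1$. The Smith form shows that $\grp R\cong\grp{R^T}$. For nonsingular $B$, we write $\sigma_1(B),\sigma_2(B),\dots$ for the invariant factors of $\grp{B^{-1}}$, the largest first, with $\sigma_j(B)=1$ for $j>n$. If $P$ is a positive integer and $PB$ is an integer matrix with invariant factors $t_j$, then
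\begin{equation}\label{eq:scale}
\sigma_j(B)=t_j/\gcd(t_j,P).
\end{equation}
We keep the notation $\sigma_j$ for $\sigma_j(A)$.

\begin{lemma}\label{lem:solve}
Let $B$ be admissible and $r\in\{0,1\}^n$.
\begin{enumerate}[(i)]
\item For $\beta=\sO(n)$, the vector $B^{-1}r$ is computed to precision $\beta$ in $\sO(\beta\tau)$ bit operations. Precision $\beta$ means modulo $p^\beta$ in case (P), and within $2^{-\beta}$ in case (R).
\item The exact vector $B^{-1}r$ is computed in $\sO(n\tau)$ bit operations.
\item The order of $\grp{B^{-1}}$ has $\sO(n)$ bits. Hence $\sigma_k(B)$ has $\sO(n/k)$ bits.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (P) we have $B\equiv A\bmod p$. In case (R) we have $\|B-A\|\,\|A^{-1}\|\le2^{-b}$, so $O(1)$ refinement steps with the solver of $A$ reduce a residual of $B$ by any fixed factor. To gain $\beta$ digits, compute the first half recursively, form the residual to precision $\beta+O(b)$, rescale it, and compute the second half recursively.

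The residual needs the $\theta_j$ only to precision $\beta+O(b)$, and these truncations are prepared once for each level of the recursion. The product by $A$ is done on pieces of $O(b)$ bits. So the residual costs $\sO(\beta\tau)$. The recursion has depth $O(\log\beta)$, which gives (i).

Write $\theta_j=\nu_j/\mu_j$ in lowest terms and $U=[u_1,\dots,u_K]$. Then $B^{-1}$ is the leading block of the inverse of the integer matrix
\[
\begin{pmatrix}A&U\\-\diag(\nu_j)\,U^T&\diag(\mu_j)\end{pmatrix}.
\]
By Hadamard's bound its minors have $\sO(n)$ bits. This gives (iii). Part (ii) follows from (i) by rational reconstruction.
\end{proof}

\subsection{Largest invariant factors}
The next lemma is a form of the extended bonus of \cite[\S3.2]{DU}.

\begin{lemma}\label{lem:top}
Let $R$ be a rational matrix with $n$ columns such that $|\grp R|$ has $\sO(n)$ bits. Let $Y\in\{0,1\}^{n\times16c}$ be uniformly random. Then w.h.p.\ $\grp{RY}$ and $\grp R$ have the same $c+1$ largest invariant factors. Consequently, for admissible $B$, the numbers $\sigma_1(B),\dots,\sigma_{c+1}(B)$ are computed in $\sO(n\tau)$ bit operations.
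\end{lemma}
\begin{proof}
Fix a prime $q$ dividing $|\grp R|$. Project $\grp R$ onto the sum $\Gamma$ of the $c+1$ largest cyclic factors of its $q$-part. A random subset sum of generators falls outside a given proper subspace of $\Gamma/q\Gamma$ with probability at least $1/2$. By Hoeffding's bound, the columns of $RY$ span $\Gamma/q\Gamma$, and so generate $\Gamma$, except with probability $e^{-c}$.

In that case $\grp{RY}$ is a subgroup of $\grp R$ that maps onto $\Gamma$. The $c+1$ largest invariant factors of the two groups then have the same $q$-parts. There are $\sO(n)$ primes to consider.

For the last claim, compute $B^{-1}Y$ exactly, and apply the first claim again to its transpose with an independent matrix $Y'$. It remains to find the Smith form of the matrix $Y^TB^{-1}Y'$, of order $16c$, modulo its denominator. This costs $\sO(n)$ \cite{Sto00}.
\end{proof}

\section{On the number of invariant factors of a perturbed matrix}\label{sec:number}
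From now on, a {\em random} $u_j$ has independent entries, each equal to $1$ with probability
\[
\delta_j=\frac{c}{2(j+c-1)}\le\frac12
\]
and to $0$ otherwise. For $K\le2n$, the vectors $u_1,\dots,u_K$ have w.h.p.\ $\sO(n)$ ones altogether. We write $E_K=\sum_{j\le K}u_ju_j^T$. These decreasing densities are those of Wiedemann \cite{Wie}. As in \cite[\S6]{EGV} and \cite[\S3.1]{DU}, we control all primes at once by looking only at the divisors of a determinant that is already fixed.

For a prime power $q^a>1$, let $r(B,q^a)$ be the number of $j$ with $q^a\mid\sigma_j(B)$.

\begin{theorem}\label{thm:perturb}
Let $C$ be admissible and let $B=C+\sum_{j=1}^K\theta_ju_ju_j^T$ with random $u_j$. Suppose that $K$ and the $\theta_j$ meet the conditions for $B$ to be admissible, and that every $\theta_{j+1}/\theta_j$ is an integer. Let $\kappa(q^a)$ be the number of $j$ with $v_q(\theta_j)<a$. Then w.h.p., for all prime powers simultaneously,
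\[
\max\big(r(B,q^a),\,c\big)=\max\big(r(C,q^a)-\kappa(q^a),\,c\big).
\]
\end{theorem}
\begin{proof}
Multiply $C$ and the $\theta_j$ by a common denominator $P$. By \eqref{eq:scale} this only replaces $a$ by $a+v_q(P)$. So we may assume that everything is integral, with entries of $\sO(n)$ bits.

Add the terms in the order $j=K,\dots,1$. Put $B_j=C+\sum_{i>j}\theta_iu_iu_i^T$ and $r_j=r(B_j,q^a)$. The terms with $j>\kappa=\kappa(q^a)$ vanish modulo $q^a$, so $r_\kappa=r(C,q^a)$. For $j\le\kappa$ we show:
\begin{enumerate}[(a)]
\item $r_{j-1}\le r_j+1$;
\item if $r_j\ge j+c-1$, then $r_{j-1}=r_j-1$, except with probability $2e^{-c/2}$ given $B_j$.
\end{enumerate}

For (a), note that $r_j$ is the least number of generators of the $q$-part of $q^{a-1}(\Z^n/B_j\Z^n)$. Dividing the cokernel by the class of $u_j$ lowers this number by $0$ or $1$. The cokernels of $B_j$ and $B_{j-1}$ have the same quotient by $u_j$, and (a) follows.

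For (b), let $SB_jT=D$ be in Smith form, with $S$ and $T$ unimodular. Let $I$ be the set of the $r_j$ indices where $D$ vanishes modulo $q^a$. The rows of $S$ indexed by $I$ are independent modulo $q$, so they have $r_j$ columns that form an invertible matrix. Fix the entries of $u_j$ outside these columns. At most one choice of the remaining entries gives $(Su_j)_I\equiv0\bmod q$. This choice has probability at most $(1-\delta_j)^{r_j}\le e^{-c/2}$. The same holds for $(T^Tu_j)_I$.

Otherwise there are $i,i'\in I$ such that $(Su_j)_i$ and $(T^Tu_j)_{i'}$ are units modulo $q$. Work modulo $q^a$. Adding multiples of row $i$ to the other rows leaves $D$ unchanged, and can clear all the other entries of $Su_j$. Do the same with column $i'$ and $T^Tu_j$. Then $B_{j-1}$ is equivalent to $D$ with one new entry in position $(i,i')$, a unit multiple of $\theta_j$. This entry is nonzero because $j\le\kappa$. Hence $r_{j-1}=r_j-1$.

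The hypothesis of (b) forces $q^a\mid\det B_j$. This determinant is nonzero, has $\sO(n^2)$ bits, and does not depend on $u_j$. Thus w.h.p.\ no exception to (b) occurs for any $j$ and any prime power.

Now the difference $r_j-j$ is unchanged by a step if it is at least $c-1$. If it is at most $c-2$, it is at most $c$ after the step, by (a). So $\max(r_j-j,c)$ is the same for $j=\kappa$ and for $j=0$.
\end{proof}

Part (i) of the following corollary is due to \cite{EGV}, with other perturbations. Part (ii) asks for a different invariant factor at different primes, at no extra cost.

\begin{corollary}\label{cor:query}
Each of the following takes $\sO(n\tau)$ bit operations.
\begin{enumerate}[(i)]
\item Compute $\sigma_k(C)$, for $k\le n$ and an admissible $C$ with at most $n$ terms.
\item Given $c<k\le n$, pairwise coprime divisors $N_1,\dots,N_t$ of $\sigma_k$, and indices $j_1,\dots,j_t\in[k,2k]$, compute all the $\gcd(\sigma_{j_i},N_i)$.
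\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{thm:perturb}, $q^a$ divides $\sigma_{c+1}(B)$ if and only if $r(C,q^a)>\kappa(q^a)+c$.

For (i) we may assume $k>c+1$. Take $B=C+\varepsilon_1E_{k-c-1}$. Then $\kappa(q^a)=k-c-1$, except possibly for $q=p$ in case (P), where $r(C,p^a)=0$. Thus $\sigma_{c+1}(B)=\sigma_k(C)$, and Lemma \ref{lem:top} applies.

For (ii) take $C=A$, $K=2k$ and
\[
\theta_j=\varepsilon_{\sigma_k}\prod_{i\,:\,j_i-c\le j}N_i .
\]
These numbers have $\sO(n)$ bits altogether. For $q^a\mid N_i$ we have $\kappa(q^a)=j_i-c-1$. Hence $\gcd(\sigma_{c+1}(B),N_i)=\gcd(\sigma_{j_i},N_i)$. The products and gcds cost $\sO(n^2)$.
\end{proof}

The part of the determinant that is visible modulo $N$ is
\[
\Phi(N)=\prod_{j=1}^n\gcd(\sigma_j,N).
\]

\begin{corollary}\label{cor:det}
Let $N$ be a multiple of $\sigma_K(C)$, and let $B=C+\varepsilon NE_K$ be as in Theorem \ref{thm:perturb}, where $\varepsilon$ is a power of $p$ in case (P) and of $1/p$ in case (R). Then w.h.p.\ $\sigma_{c+1}(B)\mid N$. If moreover $C=A$ and $p\nmid N$, then
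\begin{equation}\label{eq:det}
\pi\det B=\Phi(N)\,\psi,\qquad \psi=\prod_{j=1}^c\frac{\sigma_j(B)}{\gcd(\sigma_j(B),N)},
\end{equation}
where $\pi$ is a power of $p$ that depends on $\varepsilon$ and $E_K$, but not on $N$.
\end{corollary}
\begin{proof}
Suppose $q^a\nmid N$, so that $r(C,q^a)<K$. Either $\kappa(q^a)=K$, or we are in case (P) with $q=p$ and $r(C,q^a)=0$. In both cases $r(B,q^a)\le c$. This is the first claim.

Now let $C=A$ and $p\nmid N$. Then $B\equiv A\bmod N$ over $\Z[1/p]$, so $\gcd(\sigma_j(B),N)=\gcd(\sigma_j,N)$ for all $j$. With the first claim this gives $\prod_j\sigma_j(B)=\Phi(N)\psi$.

In case (P), $B$ is integral and $\pi=1$. In case (R), put $P=1/\varepsilon$. By \eqref{eq:scale} we have $\pi=\prod_{j\le n}P/\gcd(t_j,P)$. This is determined by the Smith form of $PB$ modulo $P$. But $PB\equiv NE_K\bmod P$, and $N$ is a unit modulo $P$.
\end{proof}

\section{Computing products of invariant factors}\label{sec:prod}
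We split the determinant into $\det A/\Phi(\sigma_k)$ and $\Phi(\sigma_k)$, for some $k\ge w$. The first part involves only the $k$ largest invariant factors. The second involves only the primes dividing $\sigma_k$.

\subsection{Extended bonus from short liftings}
The conclusion of \cite{DU} suggests running several liftings with fewer iterations each. We use $2w$ liftings of length $\sO(n/w)$, together with a few complete ones. The proof combines the idea of the outer product adjoint formula \cite{Sto15} with partial linearization \cite{BLS}.

\begin{lemma}\label{lem:update}
Let $C$ and $C'=C+\theta UU^T$ be admissible with at most $n$ terms, where $U$ has at most $w$ columns and $\theta$ has $\sO(n/w)$ bits. Then $\det C'/\det C$ is computed exactly in $\sO(n\tau)$ bit operations.
\end{lemma}
\begin{proof}
Pad $U$ with zero columns so that it has $w$ columns. Compute $N=\sigma_w(C')$, which has $\sO(n/w)$ bits. Put $\eta=\varepsilon_NN$ and $B=C'+\eta VV^T$, where $V=[u_1,\dots,u_w]$ is random. Let
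\[
W=[U,V],\qquad\Theta=\diag(\theta I_w,\eta I_w),\qquad T=W^TB^{-1}W.
\]
Since $C=B-W\Theta W^T$, we have $\det C/\det B=\det(I-\Theta T)$. The same formula with $\theta$ replaced by $0$ gives $\det C'/\det B$.

As $C$ is positive definite, $0\preceq T\preceq\Theta^{-1}$. So the entries of $T$ are at most $2^{\sO(n/w)}$ in absolute value. Their denominators may be long, and we now construct a short description of $T$.

{\em The fractional part.} Let $R=NB^{-1}$ and $\Delta=\sigma_1(B)$. By Corollary \ref{cor:det}, $\grp R$ is generated by $c$ elements. By Lemma \ref{lem:top}, $\grp{RY}=\grp R$ for a random $Y$ with $h=16c$ columns. We compute $RY$ exactly.

There is an integer matrix $S$ with $R\equiv RYS\bmod 1$. By symmetry, $R\equiv S^TY^TR\bmod1$. The first relation shows that the system
\[
(Y^TRY)\,y\equiv Y^TRW\pmod 1
\]
has an integer solution $y$ of size $h\times2w$. We find one with entries in $[0,\Delta)$, by linear algebra modulo $\Delta$ in dimension $h$ \cite{Sto00}. The second relation gives $R(W-Yy)\equiv0\bmod 1$. Therefore
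\[
NT\equiv xy/\Delta\pmod 1,\qquad\text{where }x=\Delta\,W^TRY\bmod\Delta .
\]
Since $W$ is sparse, all this costs $\sO(n\tau)$.

{\em Linearization.} Let $z\ge2$ be the least power of $2$ with $z^w>\Delta$. It has $\sO(n/w)$ bits. Let $J$ be the $w\times w$ matrix whose columns are $ze_i-e_{i+1}$ for $0\le i\le w-2$, followed by the vector of the digits of $\Delta$ in base $z$. These columns generate the kernel of the map $(a_i)\mapsto\sum a_iz^i\bmod\Delta$, so $|\det J|=\Delta$.

For an integer $a\in[0,\Delta)$, let $\xi(a)$ be the row of the fractional parts of $az^i/\Delta$, $0\le i<w$. Then $\xi(a)J$ is an integer row with entries at most $wz$. It is found in time $\sO(n)$ from the binary expansion of $a/\Delta$.

The row $\xi(a)$ itself is found to precision $\sO(n/w)$ in the same time. In case (R) it is read off that expansion. In case (P) we have $p\nmid\Delta$, and we use $\xi_0=a/\Delta$ and $\xi_{i+1}=z\xi_i-(\xi(a)J)_i$.

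Form $\Xi$ from $x$ by replacing each entry $a$ by $\xi(a)$. Form $\Lambda$ from $y$ by replacing each entry by the column of its $w$ digits in base $z$. Then $\Xi\Lambda\equiv xy/\Delta\bmod 1$. So
\[
Z=NT-\Xi\Lambda
\]
is an integer matrix, with entries of $\sO(n/w)$ bits. It is determined by $T$ and $\Xi\Lambda$ to precision $\sO(n/w)$. The former takes $2w$ liftings of that length and a product by $W^T$, for a total of $\sO(n\tau)$. The latter takes $\sO(nw^{\omega-1})$.

{\em The determinants.} Let $\mathbf J=\diag(J,\dots,J)$ with $h$ blocks. Choose a positive integer $\mu$ of $\sO(n/w)$ bits such that $\Theta'=\mu\Theta/N$ is integral. Taking a Schur complement gives
\[
\det\begin{pmatrix}\mathbf J&\Lambda\\ \Theta'\,\Xi\mathbf J&\mu I-\Theta'Z\end{pmatrix}
=\mu^{2w}\det(\mathbf J)\det(I-\Theta T).
\]
On the left is a known integer matrix of order $\sO(w)$ with entries of $\sO(n/w)$ bits. By \cite{Sto05}, its determinant costs $\sO(w^\omega\cdot n/w)$, which is $\sO(n\tau)$ by \eqref{eq:w}. We repeat this with $\theta$ replaced by $0$ in $\Theta$ and take the quotient.
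\end{proof}

\begin{lemma}\label{lem:head}
For $w\le k\le n$, the integer $\det A/\Phi(\sigma_k)$ is computed in $\sO(n\tau k/w)$ bit operations.
\end{lemma}
\begin{proof}
Let $N=\sigma_k$ and $B=A+\varepsilon_NNE_k$. Add the $k$ terms in groups of $w$. Lemma \ref{lem:update} gives $\det B/\det A$, and Lemma \ref{lem:top} gives $\psi$. By \eqref{eq:det}, we now know $\det A/\Phi(N)$ up to a power of $p$. This determines it, since it is prime to $p$.
\end{proof}

\subsection{The remaining factors modulo an integer}
For $k\le n$ and a divisor $D$ of $\sigma_k/\sigma_{2k}$, put
\[
F_k(D)=\Phi(\sigma_{2k}D)/\Phi(\sigma_{2k}).
\]
This is a divisor of $\det A$. Its valuation at $q$ depends only on $v_q(D)$, and is zero if $q\nmid D$. In particular $F_k$ is multiplicative on coprime arguments. We have
\begin{align}
F_k(\sigma_k/\sigma_{2k})&=(\sigma_k/\sigma_{2k})^k\prod_{k<j<2k}\sigma_j/\sigma_{2k},\label{eq:slab}\\
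\Phi(\sigma_{k_0})&=\prod_{k=k_0,\,2k_0,\,4k_0,\ldots\,\le n}F_k(\sigma_k/\sigma_{2k}).\label{eq:tele}
\end{align}
The following theorem is the central step of the algorithm.

\begin{theorem}\label{thm:residue}
Let $M$ be a positive integer of $\sO(n/k)$ bits, prime to $p\det A$. Then $F_k(D)\bmod M$ is computed in $\sO(n\tau)$ bit operations.
\end{theorem}
\begin{proof}
Put $N=\sigma_{2k}DM$ and $N'=\sigma_{2k}M$. Both have $\sO(n/k)$ bits. Use the {\em same} random $E_{2k}$ and the same scaling in
\[
B=A+\varepsilon_NNE_{2k},\qquad B'=A+\varepsilon_NN'E_{2k}.
\]
These matrices are admissible, so Lemma \ref{lem:top} gives the corresponding numbers $\psi$ and $\psi'$ of \eqref{eq:det}. Both matrices are congruent to $A$ modulo $M$, and they share the same $\pi$. Hence
\[
\Phi(N)\,\psi\equiv\pi\det A\equiv\Phi(N')\,\psi'\pmod M ,
\]
and the middle term is a unit. As $M$ is prime to $\det A$, we have $\Phi(N)/\Phi(N')=F_k(D)$. Thus $F_k(D)\equiv\psi'/\psi\bmod M$.
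\end{proof}

\begin{corollary}\label{cor:power}
Given a divisor $f>1$ of $\sigma_k$, one decides in $\sO(n\tau)$ bit operations whether $F_k(D)$ is a power of $f$, and if so finds the exponent.
\end{corollary}
\begin{proof}
Take for $M$ a random prime of $c$ bits. Compare $F_k(D)$ with $f^0,\dots,f^H$ modulo $M$. The nonzero differences $F_k(D)-f^i$ and the number $p\det A$ have $\sO(n^3)$ prime factors in all. So w.h.p.\ $M$ divides none of them.
\end{proof}

\subsection{Known primes}
When the primes dividing $D$ are known, we recover their exponents in $F_k(D)$ by discrete logarithms. Dumas, Pernet and Saunders \cite{DPS} used this kind of index calculus for the multiplicities in a characteristic polynomial. The linear system must have a large rank while $M$ stays short. The next lemma ensures this without any form of the Riemann hypothesis. Its proof is in appendix \ref{app:char}.

Let $d$ be the power of $2$ with $H<d\le2H$.

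\begin{lemma}\label{lem:char}
Let $q_1,\dots,q_t$ be distinct odd primes dividing $\det A$, with $t\ge c$. Suppose that their product $Q$ has $\sO(\sqrt n)$ bits and that $\sigma_1$ is known. In $\sO(n^2)$ bit operations one finds $\lceil t/2\rceil$ primes $\ell_i\equiv1\bmod d$ such that
\begin{enumerate}[(i)]
\item their product is prime to $p\det A$ and has $O(c\log Q)$ bits;
\item the matrix of the Legendre symbols $\left(\frac{q_j}{\ell_i}\right)$, written additively over $\F_2$, has rank $\lceil t/2\rceil$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:known}
Let $k\ge\sqrt n$. If the prime factors of $D$ are known, then $F_k(D)$ is computed in $\sO(n\tau)$ bit operations.
\end{lemma}
\begin{proof}
The exponent of a single prime $q$ is given by Corollary \ref{cor:power}, applied to the $q$-part of $D$ with $f=q$. We treat the prime $2$ in this way. We do the same for all primes once fewer than $c$ remain.

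Suppose that $t\ge c$ odd primes remain. Their product divides $\sigma_k$, so it has $\sO(n/k)$ bits. Apply Lemma \ref{lem:char}, and select $\lceil t/2\rceil$ of the $q_j$ whose columns form an invertible matrix. Let $D'$ be the part of $D$ composed of the selected primes. Then $F_k(D')=\prod q_j^{x_j}$ over these primes, with $0\le x_j<d$. Theorem \ref{thm:residue} gives this number modulo $M=\prod\ell_i$.

Let $\lambda_i(a)\in\Z/d\Z$ be the discrete logarithm of $a^{(\ell_i-1)/d}$ in the cyclic subgroup of order $d$ of $\F_{\ell_i}^*$. Any quadratic nonresidue provides a generator of this subgroup. As $d$ is a power of $2$, the logarithm is found one bit at a time. We obtain the square system
\[
\sum_j\lambda_i(q_j)\,x_j\equiv\lambda_i\big(F_k(D')\big)\pmod d .
\]
The number $\lambda_i(q_j)$ is even exactly when $q_j$ is a square modulo $\ell_i$. So the matrix is invertible modulo $2$, hence modulo $d$, and the $x_j$ are determined. Since $t$ and $\log M$ are $\sO(\sqrt n)$, the logarithms and the elimination cost $\sO(n^{3/2})$.

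Each round removes at least half of the remaining primes, so there are $O(b)$ rounds.
\end{proof}

\subsection{Unknown primes}
We have two substitutes for a factorization. The first is fast for the primes that have few distinct exponents.

\begin{lemma}\label{lem:parallel}
Let $c<k\le n$ and $\rho\ge1$. In $\sO(\rho n\tau)$ bit operations one finds coprime $N_0,N_1$ with $\sigma_k=N_0N_1$, and the numbers $\gcd(\sigma_j,N_0)$ for $k\le j\le2k$. Every prime dividing $N_1$ has more than $\rho$ distinct exponents in $\sigma_k,\dots,\sigma_{2k}$.
\end{lemma}
\begin{proof}
First consider a single prime $q\mid\sigma_k$. Starting from $j_0=k$, find by binary search the first $j\le2k$ with $v_q(\sigma_j)<v_q(\sigma_{j_0})$. Replace $j_0$ by $j$ and repeat. If $q$ has at most $\rho$ distinct exponents, this ends after $O(\rho\log n)$ queries.

We run these searches for all primes together, in the manner of dynamic evaluation \cite{D5}. We keep $\sigma_k$ as a product of coprime factors $N$, such that the primes in one factor have received the same answers so far. These primes ask for the same index $j$. One application of Corollary \ref{cor:query}(ii) serves all the factors.

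Within $N$, the primes whose exponent has dropped are those dividing $\gcd(\sigma_{j_0},N)/\gcd(\sigma_j,N)$. We split $N$ accordingly by gcds. There are at most $H$ factors, so this costs $\sO(n^2)$ per round. After $O(\rho\log n)$ rounds, $N_0$ is the product of the factors whose search has ended.
\end{proof}

The second substitute is fast when there are few primes, whatever their exponents. It treats a composite number as if it were prime, until the matrix supplies a proper divisor.

\begin{lemma}\label{lem:split}
Suppose that $D>1$ has $t$ distinct prime factors, where neither $t$ nor the primes are known. Then $F_k(D)$ is computed by at most $6tb$ calls to a procedure of cost $\sO(n\tau)$.
\end{lemma}
\begin{proof}
The procedure receives $(f,e)$ with $f>1$ and $f^e\mid D$, and must return $F_k(f^e)$. The first call is $(D,1)$. If $F_k(f^e)$ is a power of $f$, Corollary \ref{cor:power} finds it.

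Otherwise, since $F_k(1)=1$, bisection finds an $a\in[1,e]$ such that $F_k(f^{a-1})$ is a power of $f$ and $F_k(f^a)$ is not. The quotient of these two numbers is the product of the integers
\[
g_j=\frac{\gcd(\sigma_j,\sigma_{2k}f^a)}{\gcd(\sigma_j,\sigma_{2k}f^{a-1})} .
\]
Comparing valuations shows that $g_{j+1}\mid g_j\mid f$, that $g_k=f$ and that $g_{2k}=1$. The product of the $g_j$ is not a power of $f$. So the first $g_j$ different from $f$ is also different from $1$. We find it by binary search, using Corollary \ref{cor:query}(i).

Factor refinement \cite{BDS} applied to $f=g_j\cdot(f/g_j)$ takes quadratic time. It gives $f=\prod_if_i^{e_i}$ with pairwise coprime $f_i>1$, where either there are at least two factors or $e_1\ge2$. We call the procedure on each $(f_i,ee_i)$ and multiply the results.

The tree of calls has at most $t$ leaves and fewer than $t$ branching nodes. A node with a single child at least halves $\log f$, so a chain of such nodes has length at most $\log H\le2b$. There are therefore at most $2t(2b+1)\le 6tb$ calls.
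\end{proof}

\section{Introspective Algorithm}\label{sec:algo}
Three of our procedures can do more with more time: those of Lemmas \ref{lem:head}, \ref{lem:parallel} and \ref{lem:split}. Algorithm \ref{alg:main} gives each of them a budget of about $\rho$ solvings, and doubles $\rho$ until together they cover the whole Smith form.

\begin{algorithm}[ht]\caption{Determinant without factorization}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A symmetric positive definite $A\in\Z^{n\times n}$ with a lifting of cost $\tau$.
\ENSURE $\det A$, with high probability.
\FOR{$\rho=1,2,4,\dots$}
\STATE $k_0=\min(n,\rho w)$;
\FOR{$k=k_0,2k_0,4k_0,\dots$ with $k\le n$}
\STATE compute $\sigma_k$ and $\sigma_{2k}$; \hfill // Cor.~\ref{cor:query}
\STATE find $\sigma_k=N_0N_1$ and the part of \eqref{eq:slab} prime to $N_1$; \hfill // Lem.~\ref{lem:parallel}
\STATE by trial division, write $\gcd(\sigma_k/\sigma_{2k},N_1)=D_0D_1$, where the primes of $D_0$ are at most $n$ and those of $D_1$ exceed $n$;
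\STATE compute $F_k(D_0)$; \hfill // Lem.~\ref{lem:known}
\STATE compute $F_k(D_1)$ by Lemma \ref{lem:split}; if this needs more than $6\rho b$ calls, go to the next $\rho$;
\STATE multiply the three parts to get $F_k(\sigma_k/\sigma_{2k})$;
\ENDFOR
\STATE compute $\det A/\Phi(\sigma_{k_0})$; \hfill // Lem.~\ref{lem:head}
\STATE multiply it by $\Phi(\sigma_{k_0})$, given by \eqref{eq:tele}, and return the result.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and complexity}
Call a prime $q$ {\em $\rho$-hard} if $q>n$ and $v_q(\sigma_j)$ takes more than $\rho$ distinct values for $j\ge\min(n,\rho w)$. Let $\rho(A)$ be the least integer $\rho\ge1$ for which at most $\rho$ primes are $\rho$-hard.

\begin{theorem}\label{thm:main}
Let $A\in\Z^{n\times n}$ be symmetric positive definite with a lifting of cost $\tau$, and let $w$ be given by \eqref{eq:w}. The following computations succeed within the stated bounds with probability at least $1-2^{-b}$.
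\begin{enumerate}[(i)]
\item The integer $\sigma_w$ has $\sO(n/w)$ bits and is computed in $\sO(n\tau)$ bit operations. Given its prime factors, $\det A$ is computed in $\sO(n\tau)$ bit operations.
\item With no factorization, Algorithm \ref{alg:main} computes $\det A$ in $\sO(\rho(A)\,n\tau)$ bit operations. Moreover $\rho(A)=\sO\big((n/w)^{1/3}\big)$, which is $\sO(n^{1/6})$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), Corollary \ref{cor:query} gives $\sigma_w$, and Lemma \ref{lem:head} gives $\det A/\Phi(\sigma_w)$. For $k\ge w$, every prime dividing $\sigma_k$ divides $\sigma_w$. So Lemma \ref{lem:known} gives each of the $O(\log n)$ factors in \eqref{eq:tele} for $k_0=w$.

For (ii), the output is correct by \eqref{eq:slab}, \eqref{eq:tele} and the multiplicativity of $F_k$. One iteration of the outer loop costs $\sO(\rho n\tau)$ by the lemmas it uses.

By Lemma \ref{lem:parallel}, every prime dividing $D_1$ is $\rho$-hard. The set of $\rho$-hard primes shrinks as $\rho$ grows. So for $\rho\ge\rho(A)$, the number $D_1$ has at most $\rho$ prime factors, and the budget of $6\rho b$ calls suffices. The algorithm thus stops with $\rho<2\rho(A)$.

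It remains to bound $\rho(A)$. Let $k_0=\min(n,\rho w)$. If $q$ is $\rho$-hard then $q^\rho\mid\sigma_{k_0}$, and so $q^{\rho k_0}\mid\det A$. If there are more than $\rho$ such primes, then $\rho^2k_0\le H$. This forces $\rho^2\le b$ or $\rho^3\le H/w$. Hence $\rho(A)\le1+\max\big(\sqrt b,(H/w)^{1/3}\big)$.
\end{proof}

\begin{remark}
Algorithm \ref{alg:main} runs in $\sO(n\tau)$ whenever $\sigma_w$ has only $\sO(1)$ prime factors above $n$. This includes every matrix of corank less than $\sqrt n$ modulo each prime above $n$. It also runs in $\sO(n\tau)$ whenever each prime above $n$ has exponent $\sO(1)$ in $\sigma_w$. Neither condition restricts the number of invariant factors.
\end{remark}

\begin{corollary}\label{cor:general}
Let $A\in\Z^{n\times n}$ be nonsingular. Suppose that $A$ and $A^T$ have liftings of cost $\tau$, both of type (R), or both of type (P) with the same prime. Then Theorem \ref{thm:main} holds for $\det A$, with $\sigma_w$ and $\rho$ taken from $A^TA$.
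\end{corollary}
\begin{proof}
Composing the two solvers gives a lifting of cost $\tau$ for $A^TA$, with $b$ doubled. In case (R) each solver is first refined to precision $O(b)$. The theorem gives $(\det A)^2$. The sign is read from $\det A$ modulo a random prime of $c$ bits, which Wiedemann's algorithm \cite{Wie} computes in $\sO(n\tau)$ bit operations.
\end{proof}

\subsection{Sparse matrix case}
\begin{corollary}\label{cor:trees}
The number of spanning trees of a connected simple graph with $n$ vertices and $m$ edges can be computed exactly, with error probability at most $1/n$, in each of the following ways:
\begin{enumerate}[(i)]
\item with $\sO(mn)$ bit operations and the factorization of one integer of $\sO(\sqrt n)$ bits, without fast matrix multiplication;
\item with $\sO(mn)$ classical bit operations and $\sO(n^{3/2})$ quantum gates;
\item with $\sO\big(mn^{1+\frac{\omega-2}{3(\omega-1)}}\big)$ classical bit operations and no factorization.
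\end{enumerate}
\end{corollary}
\begin{proof}
By the matrix-tree theorem, the number is $\det A$, where $A$ is the Laplacian with one row and the corresponding column removed. This matrix is positive definite with $\|A\|\le n$ and $\|A^{-1}\|\le n^2$, so $b=O(\log n)$.

Laplacian solvers \cite{ST,KOSZ} reach any inverse polynomial relative error in expected time $\sO(m)$, with numbers of polylogarithmic length. Their answers can be checked through the residual. So $A$ has a lifting of type (R) with $\tau=m$.

Now (i) is Theorem \ref{thm:main}(i) with $\omega=3$. Shor's algorithm \cite{Shor} splits an $L$-bit integer with $\sO(L^2)$ gates, and at most $L$ splittings are needed. This gives (ii). Finally (iii) is Theorem \ref{thm:main}(ii), because $w\ge(n-1)^{1/(\omega-1)}$.
\end{proof}

For $m=\sO(n)$, the exponent in (iii) is smaller than $\omega$ for every $\omega>2$. With cubic matrix multiplication it is $13/6$. According to the recent preprints \cite{OAI,Li}, every $\omega>9/4$ is feasible. The bound then becomes $O(n^{2.067})$, to be compared with about $n^{2.25}$ for the dense algorithm. With this value of $\omega$, the integer to be factored in Theorem \ref{thm:main}(i) has $O(n^{0.21})$ bits.

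The result also applies to an arbitrary nonsingular matrix with $\sO(n)$ polynomially bounded nonzero entries. After a precomputation, the block projections of \cite{EGGSV} provide liftings of type (P) with $\tau=n^{3/2}$. This is the solver with which \cite{DU} obtain $\sO(kn^{5/2})$ for $k$ invariant factors. Corollary \ref{cor:general} replaces the factor $k$ by one factorization.

\section{Conclusions}
For a matrix with a lifting, the number of invariant factors is not what separates the determinant from system solving. Up to logarithmic factors and one short factorization, the determinant costs one solving. Without the factorization, the overhead falls from the $\sO(\sqrt n)$ solvings of \cite{EGV} to $\sO(n^{1/6})$, and further with fast matrix multiplication. These bounds are asymptotic, and the algorithm has not been implemented.

Two questions remain open. The first is whether $\sO(n\tau)$ can be reached classically in the worst case. By Theorem \ref{thm:residue}, it would be enough to recover $F_k(D)$ quickly from $D$ and from a few short residues, without factoring $D$. The second concerns the full Smith form. Lemmas \ref{lem:top} and \ref{lem:parallel} compute it in $\sO(e\,n\tau)$ when each prime has at most $e$ distinct exponents. We do not know how to remove the factor $e$, even when the primes are known.

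\appendix
\section{Independence of Legendre symbols}\label{app:char}
We prove Lemma \ref{lem:char}. The proof counts products of small primes, as in Vinogradov's argument for the least quadratic nonresidue. It uses the following quantitative form of Linnik's theorem \cite[Cor.~18.8]{IK}. There are absolute constants $c_0,L_0>0$ such that, for $d\ge2$ and $X\ge d^{L_0}$, at least $c_0X/(d^{3/2}\log X)$ primes up to $X$ are congruent to $1$ modulo $d$.

\begin{proof}[Proof of Lemma \ref{lem:char}]
Put $s=\lfloor t/c\rfloor\ge1$ and $X=Q^{1/s}$. Then
\[
X\ge2^{t/s}\ge2^c\qquad\text{and}\qquad t\log X\le2c\log Q .
\]
Call a prime $\ell$ {\em good} if $\ell\le X$, $\ell\equiv1\bmod d$ and $\ell\nmid p\det A$. The last condition excludes at most $H+1$ primes. The numbers $d$, $s$, $H$ and $\log X$ are all at most $2^{2b+1}$. So, for $\gamma$ large enough, the number $G$ of good primes satisfies
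\begin{equation}\label{eq:good}
G\ge\frac{c_0X}{2d^{3/2}\log X}\qquad\text{and}\qquad\frac G{2s}>2^{-c/2}X .
\end{equation}

For $a$ prime to $Q$, let $\chi(a)\in\F_2^t$ be the vector of the symbols $\big(\frac a{q_j}\big)$, written additively. By the Chinese remainder theorem, $\chi$ is a homomorphism from $(\Z/Q\Z)^*$ onto $\F_2^t$. A good prime $\ell$ is $1$ modulo $4$. By quadratic reciprocity, $\chi(\ell)$ is therefore the row of symbols $\left(\frac{q_j}{\ell}\right)$.

Let $V$ be a subspace of $\F_2^t$ of dimension less than $t/2$. We claim that $\chi(\ell)\in V$ for fewer than half of the good primes. Otherwise consider the products of $s$ such primes, with repetition allowed. They are at most $X^s=Q$, they are prime to $Q$, and $\chi$ maps them into $V$. By unique factorization and \eqref{eq:good}, their number is at least
\[
\frac{(G/2)^s}{s!}\ge\left(\frac G{2s}\right)^s>2^{-cs/2}Q\ge2^{-t/2}Q .
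\]
But at most $2^{\dim V-t}Q<2^{-t/2}Q$ integers in $[1,Q]$ have these properties. This proves the claim.

Consequently, while the rank is below $t/2$, a uniformly random good prime raises it with probability at least $1/2$. Since $t\ge c$, w.h.p.\ $4t$ samples reach the rank $\lceil t/2\rceil$. We keep the primes that raised the rank up to that point. Their product has $O(t\log X)=O(c\log Q)$ bits.

By \eqref{eq:good}, a random integer up to $X$ that is $1$ modulo $d$ is a good prime with probability $\Omega\big(1/(\sqrt d\log X)\big)$. So we test $\sO(t\sqrt d\log X)=\sO(n)$ candidates. Each needs $\sO(1)$ Miller--Rabin tests, of cost $\sO(\log^2X)=\sO(n)$, and one division of $p\sigma_1$. The Legendre symbols and the elimination over $\F_2$ cost $\sO(n^{3/2})$. The total is $\sO(n^2)$.
\end{proof}

\end{document}
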